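# A Margin-Shift Proof of the Risk Bound for Conservative Online Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhang, Jin, Chen, Bu, and He (2012), which bounds the generalization error of online Kernel Logistic Regression (KLR) when updates are skipped at random according to the classification margin. We give a simpler proof, based on one identity: the expected update is exactly a gradient step for the logistic loss at a margin shifted by a constant. This shift covers the second-order term of the update, so the analysis of a round reduces to one tangent line. The proof needs no self-bounding inequality and no data-dependent weights on the losses. It recovers the theorem with the same constants and assumptions, as a consequence of a stronger bound.

## Introduction

Stochastic gradient descent for KLR adds a kernel function to the classifier in every round. To obtain sparser classifiers, Zhang et al. (2012) proposed *conservative* algorithms, which toss a biased coin before each update. Their main result (Theorem 3 of that paper) concerns a coin whose bias depends on the margin. For any step size $0<\eta<2$, the averaged classifier $\widehat f$ after $T$ examples satisfies

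$$\mathrm E[\overline\ell(\widehat f)]\le\frac{2}{2-\eta}\,\overline\ell(f^*)+\frac{R^2}{\eta(2-\eta)T},\tag{1}$$

where $\overline\ell$ is the expected logistic loss and $f^*$ is its minimizer in the ball of radius $R$.

The original proof, which is the only one we know, adapts the analysis of the algorithm that always updates. That analysis produces a squared gradient as an error term. The term is bounded using the loss and absorbed into a data-dependent weight, and the coin then cancels the weight.

In this paper, we show that this detour can be avoided. On average, the coin replaces $\ell'(z)$ by $\ell'(z+s)$, where $s=\ln\frac{2}{2-\eta}$. No step is longer than $2s$, so the second-order term amounts to at most the same shift of the margin. If we draw the tangent to $\ell$ at $z+s$ instead of $z$, no error term is left.

## Related Work

We discuss earlier work on sparse KLR, followed by the ideas from online learning on which our proof draws.

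### Sparse Kernel Logistic Regression

The Import Vector Machine (Zhu and Hastie 2001) obtains a sparse classifier by selecting training examples in batch mode. The conservative algorithms studied here, and the bound in Eq. (1), are due to Zhang et al. (2012). Zhang et al. (2013) later sampled examples according to the derivative of a smooth loss and also bounded the number of support vectors. Their result concerns a different algorithm. In statistics, it is well known that accept-reject sampling can shift the log-odds of a logistic model by a known offset; see (Fithian and Hastie 2014).

### Online Learning

Like the original proof, ours tracks the squared distance to a comparator (Zinkevich 2003) and ends by averaging the iterates (Cesa-Bianchi, Conconi, and Gentile 2004). Bounds of the form (1) are usually derived from a *self-bounding* inequality, which controls the squared gradient by the loss (Srebro, Sridharan, and Tewari 2010).

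Two earlier ideas are closest to our argument. First, Liu and Li (2023) interpret gradient descent with sampled updates as descent on an *equivalent loss*, whose gradient is the sampling probability times the original gradient; see also (Mussmann and Liang 2018; Haimovich et al. 2024). Their risk bound for the equivalent loss retains a second-moment term. Second, paying for the square of a step with margin goes back to the Perceptron (Novikoff 1962). Wu et al. (2024) do this for the logistic loss on separable data, by adding to the comparator a vector of margin $\eta/2$.

Our contribution is to identify the equivalent loss of the margin based algorithm as a translate of the logistic loss, and to observe that the translation supplies the margin needed by the second idea. Separability is therefore not required.

## Online Learning for KLR

Let $\mathcal H_\kappa$ be a reproducing kernel Hilbert space with norm $|\cdot|$ and $\kappa(\mathbf x,\mathbf x)\le1$. Let $\Omega=\{f\in\mathcal H_\kappa:|f|\le R\}$, and let $\pi_\Omega$ be the projection onto $\Omega$. The examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$, are iid copies of $(\mathbf x,y)$ with $y\in\{1,-1\}$. We write

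$$\ell(z)=\ln(1+e^{-z}),\qquad \ell'(z)=-\frac1{1+e^{z}},\qquad \overline\ell(f)=\mathrm E_{(\mathbf x,y)}[\ell(yf(\mathbf x))].$$

Each algorithm below starts from $f_1=0$, computes the margin $z_t=y_tf_t(\mathbf x_t)$, chooses a coefficient $a_t$, and sets

$$f_{t+1}=\pi_\Omega\big(f_t+a_ty_t\kappa(\mathbf x_t,\cdot)\big).\tag{2}$$

The output is $\widehat f=\frac1T\sum_{t=1}^Tf_t$. A skipped update corresponds to $a_t=0$. The symbol $\mathrm E$ averages over all examples and coins. Margins of functions in $\Omega$ lie in $[-R,R]$, so all expectations are finite.

### Non-conservative Updates and the Usual Analysis

The non-conservative algorithm takes $a_t=-\eta\ell'(z_t)$. We recall its usual analysis only for comparison.

The tangent at $z_t$ bounds the regret of a round by a telescoping term plus $\frac\eta2\ell'(z_t)^2$. Zhang et al. (2012) control the latter through the inequality $|\ell'|\le\ell$. When the update is governed by a coin $Z_t\in\{0,1\}$, this leaves a weight $Z_t(1-\frac\eta2|\ell'(z_t)|)$ on the learner's loss and a weight $Z_t$ on the comparator's loss. Both weights must then be removed before the losses can be averaged into generalization errors.

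### Conservative Updates

**Classification margin based approach.** Algorithm 1 restates Algorithm 2 of Zhang et al. (2012) in our notation.

---

**Algorithm 1** The margin based conservative algorithm

**Input:** step size $0<\eta<2$. Set $f_1=0$.

**For** $t=1,\dots,T$:

1. Observe $(\mathbf x_t,y_t)$ and let $z_t=y_tf_t(\mathbf x_t)$.
2. Toss a fresh coin $Z_t\in\{0,1\}$ that equals $1$ with probability
$$p_t=\frac{2-\eta}{2-\eta+\eta/(1+e^{-z_t})}.$$
3. Apply Eq. (2) with $a_t=\eta Z_t/(1+e^{z_t})$.

**Output:** $\widehat f=\frac1T\sum_{t=1}^Tf_t$.

---

Define

$$c=1-\frac\eta2,\qquad s=-\ln c\ \ge\ \frac\eta2,\qquad \overline\ell_s(f)=\mathrm E_{(\mathbf x,y)}[\ell(yf(\mathbf x)+s)].$$

**Theorem 1.** *For every $f\in\Omega$, the output of Algorithm 1 satisfies*

$$c\,\mathrm E[\overline\ell(\widehat f)]\ \le\ \mathrm E[\overline\ell_s(\widehat f)]\ \le\ \overline\ell(f)+\frac{|f|^2}{2\eta T}.\tag{3}$$

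*Taking $f=f^*$ and dividing by $c$ gives Eq. (1).*

*Proof.* The sampling probability simplifies to

$$p_t=\frac{c(1+e^{z_t})}{c+e^{z_t}}=\frac{1+e^{z_t}}{1+e^{z_t+s}}.$$

Writing $\mathrm E_{Z_t}$ for the average over the coin, given the past and the current example, we therefore have

$$\mathrm E_{Z_t}[a_t]=-\eta\,\ell'(z_t+s),\qquad 0\le a_t\le\eta\le2s.\tag{4}$$

Let $w_t=y_tf(\mathbf x_t)$ and $D_t=|f_t-f|^2$. Projection onto $\Omega$ does not increase the distance to $f$, so expanding the square in Eq. (2) gives

$$D_{t+1}-D_t\ \le\ 2a_t(z_t-w_t)+a_t^2\ \le\ 2a_t(z_t+s-w_t).\tag{5}$$

Averaging over the coin and using the tangent to the convex function $\ell$ at $z_t+s$, we obtain

$$\mathrm E_{Z_t}[D_{t+1}]-D_t\ \le\ 2\eta\,\ell'(z_t+s)\big(w_t-(z_t+s)\big)\ \le\ 2\eta\big(\ell(w_t)-\ell(z_t+s)\big).$$

Since $f_t$ is independent of $(\mathbf x_t,y_t)$, the last expression has expectation $2\eta(\overline\ell(f)-\mathrm E[\overline\ell_s(f_t)])$. We sum over $t$ and use $D_1=|f|^2$, $D_{T+1}\ge0$, and the convexity of $\overline\ell_s$:

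$$\mathrm E[\overline\ell_s(\widehat f)]\ \le\ \frac1T\sum_{t=1}^T\mathrm E[\overline\ell_s(f_t)]\ \le\ \overline\ell(f)+\frac{|f|^2}{2\eta T}.\tag{6}$$

Finally, concavity of the logarithm gives $\ell(z+s)=\ln(1+ce^{-z})\ge c\,\ell(z)$ for all $z$, which is the first inequality in Eq. (3). □

The proof explains the constant in Eq. (1). Algorithm 1 is stochastic gradient descent on the shifted loss, and in that loss it competes with $\overline\ell(f)$ with leading constant one. The factor $2/(2-\eta)$ is only the cost of undoing the shift. Eq. (6) is the stronger statement, since $\ell(z+s)/\ell(z)$ always exceeds $c$ and tends to $1$ as $z\to-\infty$.

No self-bounding property is used implicitly either, because Eq. (6) depends only on convexity and Eq. (4). It thus holds for any convex, non-increasing, $1$-Lipschitz loss with right derivative $\ell'$, if we take $a_t=-\eta Z_t\ell'(z_t)$ and $p_t=\ell'(z_t+s)/\ell'(z_t)$, reading $0/0$ as $0$. This includes the hinge loss, which satisfies no inequality of the form $(\ell')^2\le C\ell$.

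The same shift handles non-conservative KLR. There $a_t=-\eta\ell'(z_t)$ also lies in $[0,2s]$, so Eq. (5) and the tangent at $z_t$ give

$$D_{t+1}-D_t\le2\eta\big(\ell(w_t-s)-\ell(z_t)\big)\le2\eta\big(\ell(w_t)/c-\ell(z_t)\big).$$

Summing as in Eq. (6) yields $\mathrm E[\overline\ell(\widehat f)]\le\frac2{2-\eta}\overline\ell(f^*)+\frac{R^2}{2\eta T}$, which implies Theorem 2 of Zhang et al. (2012).

**Auxiliary function based approach.** The second conservative algorithm of Zhang et al. (2012) uses a convex function $h\ge\ell$ with a subgradient $h'$ such that $M=\sup_z|h'(z)|<\infty$. It sets $p_t=\ell(z_t)/h(z_t)$ and $a_t=-\eta Z_th'(z_t)$. Its guarantee (their Theorem 4) is stated without a proof or a step size. We supply both for completeness. The argument is standard, and we claim no novelty for it.

**Theorem 2.** *For every $\eta>0$ and $f\in\Omega$, the auxiliary function based algorithm satisfies*

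$$\mathrm E[\overline\ell(\widehat f)]\le\mathrm E_{(\mathbf x,y)}[h(yf(\mathbf x))]+\frac{R^2}{2\eta T}+\frac{\eta M^2}2.$$

*For $\eta=R/(M\sqrt T)$, the last two terms add up to $RM/\sqrt T$.*

*Proof.* The first inequality in Eq. (5) holds for any real $a_t$. Using $|a_t|\le\eta M$ and the convexity of $h$, we get

$$\begin{aligned}\mathrm E_{Z_t}[D_{t+1}]-D_t&\le2\eta\,p_th'(z_t)(w_t-z_t)+\eta^2M^2\\&\le2\eta\,p_t\big(h(w_t)-h(z_t)\big)+\eta^2M^2\\&\le2\eta\big(h(w_t)-\ell(z_t)\big)+\eta^2M^2.\end{aligned}$$

The last step uses $p_th(z_t)=\ell(z_t)$, $p_t\le1$, and $h>0$. Taking expectations, summing over $t$, and applying the convexity of $\overline\ell$ as in Eq. (6) proves the claim. □

The choice $h=\ell$ gives Theorem 1 of Zhang et al. (2012), so all four theorems of that paper are covered.

## Conclusions

We have given a self-contained proof of the generalization bound for margin based conservative KLR, with the original constants and for every $0<\eta<2$. The sampling rule translates the loss by a constant, and this translation pays for the square of the step. The original proof is also short, so the gain is mainly in structure: the self-bounding estimate, the absorption step, and the random weights are replaced by a single shift of the margin, which also gives a stronger conclusion.
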